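# Right Now, Who Knows When: Minimax Preference Optimization under Undated Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for alignment under preference drift discount each comparison by its age, so they need timestamps. We determine the cost of not having them. The learner receives an undated archive of sessions, each with $m$ Bradley–Terry comparisons labelled at one unknown time, and $n$ comparisons labelled now. We assume bounded rewards, a known distribution of comparisons, and present preferences that held for a fixed fraction $w\le 1/4$ of the history. Under a fixed variation budget, with an archive of size polynomial in $n$ and in the complexity of the reward class, the minimax KL-regularised regret in the worst case over classes is
$$\Theta\big(n^{-(k+2)/(k+3)}\big),\qquad k=\lfloor m/2\rfloor\ge1 .$$
The rate does not depend on the dimension, whereas for $m=1$ no such rate exists. It follows from a general formula in the covering radii of the drift, which is tight up to constants whenever it exceeds a constant multiple of $1/n$. The optimal algorithm needs no knowledge of the drift, but it is not computationally efficient. For log-linear policies and $m\in\{2,3\}$, a tuned spectral method attains the rate $n^{-3/4}$ with a nearly optimal archive size.

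## 1 Introduction

Direct Preference Optimization (DPO) fits a policy to pairwise comparisons as if one reward had produced them all (Rafailov et al., 2023). Son et al. (2025) point out that this fails when preferences change during data collection. Their algorithm, NS-DPO, targets the present preferences by discounting old comparisons in a Dynamic Bradley–Terry model.

Discounting requires the time of every label. Released datasets often omit it, and the times in the experiments of Son et al. are assigned artificially. An undated archive cannot identify the present, because a history and its reversal generate the same archive. Some freshly labelled comparisons are therefore necessary. The question is how many, and whether their number must grow with the size of the model.

We show that the answer is governed by the number $m$ of comparisons known to have been labelled *together*. With $m=1$, the archive can be useless. With $m=2$, a large archive makes the number of fresh labels independent of the model. Every further pair of comparisons per session improves the exponent. This happens even though, for any fixed $m$, an infinite archive need not identify the set of past preferences.

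**Related work.** Guarantees for learning under drift rely on the order of the data (Barve & Long, 1997; Mazzetto & Upfal, 2023; Brock & Nagler, 2026). Without that order, the archive is a mixture observed in groups. Identifying $K$ components can require groups of size $2K-1$ (Rabani et al., 2014; Vandermeulen & Scott, 2019), while a drifting history has a continuum of components. Kong et al. (2020) learn the span of a finite mixture of regressions from two examples per task, and our spectral method uses their matrix. Aliakbarpour et al. (2024) learn shared representations from small tasks. Aiyer & Shao (2026) study how repeated comparisons help to recover a population-average ranking.

The closest result is by Diakonikolas & Kane (2020). They show that the near-zero set of a codimension-$K$ space of degree-$k$ forms, within the unit ball and for sufficiently small tolerance, has an $\epsilon$-cover of size $(2kK/\epsilon)^{O(k^2K^{1/k})}$. They apply this to finite mixtures. We borrow their idea of testing candidates with squares of nearly vanishing polynomials. For a continuum of components the tolerance is no longer negligible, and its exact size determines the exponent. To our knowledge, the resulting rates have not appeared before.

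**Main contributions.** We bound the local entropy of the preferences that are compatible with the moments of an archive (Theorem 1). We turn this into a regret bound for general bounded reward classes (Theorem 2). A multiscale moment-matching construction gives the matching lower bound (Theorem 3 and Corollary 4). For log-linear policies, we also give a method that uses one eigendecomposition and one convex program (Theorem 5).

## 2 Preliminaries

**RLHF objective.** Prompts and responses range over finite sets of any size. Let $\mathcal R$ be a closed class of rewards with values in $[-R,R]$. For $\tau>0$, the objective
$$J_r(\pi)=\mathbb E_x\big[\mathbb E_{a\sim\pi}r(x,a)-\tau\,\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))\big]$$
is maximised by $\pi_r\propto\pi_{\rm ref}\,e^{r/\tau}$.

**Dynamic Bradley–Terry model.** A comparison $z=(x,a,a')$ consists of a random prompt and two independent responses from $\pi_{\rm ref}$. Its law $\rho$ is known, and $\|\cdot\|$ is the norm of $\mathcal H=L^2(\rho)$. Put
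$$h_r(z)=r(x,a)-r(x,a'),\qquad p_r=\tanh(h_r/2),\qquad \mathcal P=\{p_r:r\in\mathcal R\}.$$
A history is a measurable path $t\in[0,1]\mapsto r_t\in\mathcal R$, and the present is $t=1$. At time $t$, the label $y\in\{\pm1\}$ equals $1$ with probability $\sigma(h_{r_t}(z))$, where $\sigma$ is the logistic function. Its mean is $p_t(z):=p_{r_t}(z)$.

**Direct Preference Optimization.** The DPO loss of $\pi_r$ on $n$ labelled comparisons is
$$\mathcal L(r)=-\sum_{i=1}^n\log\sigma(y_ih_r(z_i)).$$

**Notation.** Throughout, $k=\lfloor m/2\rfloor$, and $\mathbb B(f,u)$ is the closed ball with centre $f$ and radius $u$. Positive constants $c,C$ depend only on $(m,R,\tau)$ and may change from line to line.

## 3 Learning Under Undated Preference Drift

The **archive** has $N$ independent sessions. Session $\ell$ takes place at a hidden uniform time and contains $m$ independent comparisons $(z_{\ell i},y_{\ell i})_{i\le m}$, all labelled at that time. The **fresh sample** has $n$ further independent comparisons labelled at $t=1$.

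**What the archive reveals.** Let $\mu$ be the law of $p_t$ for uniform $t$. For probability measures on $\mathcal H$, define
$$M_j(\nu)=\int f^{\otimes j}\,\nu(df),\qquad \Delta(\nu,\mu)=\max_{1\le j\le2k}\|M_j(\nu)-M_j(\mu)\|,$$
using the Euclidean norm on tensors. The law of a session depends only on $M_1(\mu),\dots,M_m(\mu)$. The statistic
$$\hat T_j(r)=\frac1N\sum_{\ell=1}^N\prod_{i=1}^j y_{\ell i}\,p_r(z_{\ell i})$$
has mean $\int\langle p_r,f\rangle^j\mu(df)$. Let $\mathcal N(u)$ be the sup-norm covering number of $\mathcal R$, and set
$$\zeta=\inf_{u>0}\Big\{2mu+\sqrt{2\log(2mn\,\mathcal N(u))/N}\Big\}.$$

**Moment-Filtered DPO (MF-DPO).** The archive supplies lists of candidates, and the fresh sample chooses among them. Let $m\ge2$, and let $c_0$ be the constant of Theorem 1.

1. Let $\mathcal M$ be the set of probability measures $\nu$ on $\mathcal P$ such that $|\int\langle p_r,f\rangle^j\nu(df)-\hat T_j(r)|\le\zeta$ for all $r\in\mathcal R$ and $1\le j\le2k$.
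2. For integers $1\le i\le1+\log_2n$, put $\epsilon_i=2^i/\sqrt n$. For $w'\in\{1/N,2/N,\dots,1\}$, let
$$S_i(w')=\{p\in\mathcal P:\ \nu(\mathbb B(p,c_0\epsilon_i/2))\ge w'\text{ for some }\nu\in\mathcal M\}.$$
Let $\mathcal C_i(w')$ be a maximal subset of $S_i(w')$ whose pairwise distances exceed $\epsilon_i$.
3. Let $\mathcal C_i$ be the list $\mathcal C_i(w')$ with the smallest $w'$ for which it is nonempty and
$$\sup_{f\in\mathcal H}\ \sum_{p\in\mathcal C_i(w')}e^{-n\|p-f\|^2/16}\le e^{4^i}.\tag{1}$$
If there is no such $w'$, use any singleton in $\mathcal P$.
4. Minimise $\mathcal L(r)+4^{i+1}$ on the fresh sample, over all $i$ and all $r$ with $p_r\in\mathcal C_i$. Return the corresponding policy $\pi_{\hat r}$.

**Spectral DPO.** Suppose that $h_\theta=\langle\theta,\phi(\cdot)\rangle$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^d$. Whiten the features so that $\mathbb E\phi\phi^\top=I_d$, and let $|\phi|^2\le\Lambda$. Let $\hat M$ be the symmetric part of
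$$\frac1N\sum_\ell y_{\ell1}y_{\ell2}\,\phi(z_{\ell1})\phi(z_{\ell2})^\top .$$
For an integer $K\ge1$, let $P$ project onto its leading $\min(2K,d)$ eigenvectors. Return the policy with parameter
$$\hat\theta=\arg\min_{\theta\in\Theta}\ \mathbb E_{z\sim\rho}\big[2\log\cosh(h_\theta(z)/2)\big]-\langle\hat g,\theta\rangle,\qquad \hat g=P\,\frac1n\sum_{i=1}^ny_i\phi(z_i).$$
This is the DPO objective with its label-dependent term projected and its label-free term replaced by its mean.

## 4 Theoretical Analysis of Undated Preference Optimization

**Performance measure.** As in Son et al. (2025), regret is measured at the present time:
$$\mathrm{Reg}(\pi)=J_{r_1}(\pi_{r_1})-J_{r_1}(\pi)=\tau\,\mathbb E_x\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_{r_1}(\cdot|x)).$$

**Assumption 1 (Drift profile).** There is a nonincreasing $b:\mathbb N\to[0,1]$ such that, for every $K\ge1$, the set $\{p_t\}$ is covered by $K$ balls of radius $b(K)$.

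A *variation budget* $B$ means that $t\mapsto p_t$ has total variation at most $B$ in $\|\cdot\|$. Cutting the path by arclength gives $b(K)=\min(1,B/K)$. For bounded log-linear features, a budget on the parameters implies one of this kind.

**Assumption 2 (Persistence).** For some $w\in(0,1]$ and $\beta\ge0$, we have $\mu(\mathbb B(p_1,\beta))\ge w$.

This holds with $\beta=0$ if preferences were constant on $[1-w,1]$.

*Remark.* Some such link to the present is needed even with timestamps. A history can spend its whole budget after the last recorded label, and then the archive says nothing about the change. In particular, the vanishing final-time regret bound stated by Son et al. cannot hold under a variation budget alone. We do not use that bound.

**The rate.** For $m\ge2$ and integers $D\ge1$, define
$$\psi_w(D)=\frac1D\Big(\frac1w\prod_{j=1}^kb(D^j)^2\Big)^{1/k},\qquad \varepsilon_n^2(w)=\max_{D\ge1}\ \min\Big\{\frac Dn,\ \psi_w(D)\Big\}.$$
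Write $\varepsilon_n^2=\varepsilon_n^2(1)$, so that $\varepsilon_n^2(w)\le w^{-1/k}\varepsilon_n^2$. Informally, $\psi_w(D)$ is the largest squared error that the archive can conceal in $D$ directions at once. Resolving those directions with fresh labels leaves squared error $D/n$.

| Drift | $b(K)$ | Order of $\varepsilon_n^2$ |
|---|---|---|
| Budget $B\in[n^{-1/2},1]$ | $B/K$ | $B^{2/(k+3)}\,n^{-(k+2)/(k+3)}$ |
| Range of dimension $s$ | $K^{-1/s}$ | $n^{-(k+1+s)/(k+1+2s)}$ |
| At most $K_0\ge2$ regimes | $\mathbf 1\{K<K_0\}$ | $\min\{K_0^{1/k}/n,\ n^{-1/2}\}$ |
| Unrestricted | $1$ | $n^{-1/2}$ |

### 4.1 Theoretical Results

**Identification error.** The first result limits how many separated preferences can all be plausible.

**Theorem 1 (Packing bound).** *For every $k\ge1$ there are $c_0,C_0>0$, depending only on $k$, with the following property. Let $\mu$ be a probability measure on a subset of a Euclidean unit ball that has covering profile $b$. Let $w\in(0,1]$ and $u>0$, and let $V$ be a finite subset of the unit ball with pairwise distances in $[u,4u]$. Suppose that each $v\in V$ has a probability measure $\nu_v$ on the unit ball with*
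$$\nu_v(\mathbb B(v,c_0u))\ge w,\qquad \Delta(\nu_v,\mu)\le c_0(wu^2)^{2k}.$$
*If $\log|V|\ge C_0D$ for an integer $D\ge1$, then $u^2\le C_0\psi_w(D)$.*

**Expected regret bound.**

**Theorem 2 (Regret of MF-DPO).** *Let $m\ge2$, and let Assumptions 1 and 2 hold. If*
$$\zeta\le c\,(w/n)^{4k},\tag{2}$$
*then MF-DPO, which is not given $b$, $w$ or $\beta$, satisfies*
$$\mathbb E\,\mathrm{Reg}\le C\big(\beta^2+\varepsilon_n^2(w)+1/n\big).$$

The reward class enters only through (2). For a class with $d$ bounded, Lipschitz parameters, an archive of $N=\tilde O(d\,(n/w)^{8k})$ sessions suffices.

**Lower bound.** For $d$ a power of two, let $\mathcal T_d$ be the instance with $d$ equally likely prompts, two responses, a uniform reference policy, and all rewards bounded by $R$. It is log-linear with $\Lambda=2d$. Let $\mathfrak R$ be the infimum, over all algorithms, of the largest expected regret over histories satisfying Assumptions 1 and 2. Algorithms may know $b,w,\beta$ and may output any policy.

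**Theorem 3 (Lower bound).** *On $\mathcal T_d$, let $w\le1/4$, $\beta\ge0$ and $N\ge1$.*

*(a) If $m\ge2$, $d\ge n$ and $n\varepsilon_n^2\ge C$, then $\mathfrak R\ge c\,\varepsilon_n^2$, however large $N$ is.*

*(b) We have $\mathfrak R\ge c\min\{b(2)^2,\ d/n,\ \beta^2+w^{-1}\sqrt{d/N}\}$. If $m=1$, the last entry of the minimum can be omitted.*

*When $b(K)=B/K$ with $B\le1$, both parts hold already over histories with variation budget $B$.*

Theorems 2 and 3 combine as follows.

**Corollary 4 (Minimax regret).** *Let $m\ge2$, $w\le1/4$ and $d\ge n$, and assume (2). On $\mathcal T_d$, with constants depending only on $(m,R,\tau,w)$:*

- *If $n\varepsilon_n^2\ge C$ and $\beta\le b(2)$, then $\mathfrak R\asymp\beta^2+\varepsilon_n^2$.*
- *Over histories with variation budget $B$, where $C/n\le B^2\le1$ and $\beta=0$, the minimax regret is of order $B^{2/(k+3)}n^{-(k+2)/(k+3)}$.*

*The upper bounds hold for every reward class that satisfies (2).*

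A fixed budget thus gives $n^{-3/4}$ for sessions of size 2 or 3, $n^{-4/5}$ for size 4 or 5, and $n^{-5/6}$ for size 6 or 7. In the hard histories of part (a), preferences are constant on $[3/4,1]$. With timestamps, their regret would tend to zero as $N\to\infty$ without any fresh labels. The whole of $\varepsilon_n^2$ is therefore the cost of the missing dates.

**Theorem 5 (Regret of Spectral DPO).** *In the log-linear setting of Section 3, with $m\ge2$ and Assumptions 1 and 2, every $K\ge1$ gives*
$$\mathbb E\,\mathrm{Reg}\le C\Big(\beta^2+\frac Kn+\frac{b(K)^2}{wK}+\frac1w\sqrt{\frac{\Lambda\log(2d)}N}\Big).$$

Take $B=1$, $\beta=0$, a fixed $w\le1/4$ and $K=\lceil n^{1/4}\rceil$. On $\mathcal T_d$, the bound becomes $O(n^{-3/4}+\sqrt{d\log(2d)/N})$. For $m\in\{2,3\}$ and $d\ge n\ge C$, Theorem 3 shows that this regret is optimal up to the logarithm whenever it is below a constant. In particular, order $dn^{3/2}$ sessions are necessary to reach $n^{-3/4}$.

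## 5 Conclusion

Under the stated assumptions, grouped comparisons and a dimension-free number of fresh labels can replace timestamps, at the rate given by Corollary 4. The upper bounds use the history only through $\mu$ and $p_1$. They therefore also apply when sessions come from a population of users and the fresh labels come from a new user.

The results have limits. We do not claim that the dependence on $w$, or the exponent in (2), is optimal. We have no efficient algorithm that attains the rate for $m\ge4$. The lower bound is proved for $\mathcal T_d$, and particular classes may be easier. We report no experiments.

## References

- Aiyer, S., Shao, H. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
- Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., Ullman, J. Metalearning with very few samples per task. COLT, 2024.
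- Barron, A., Cover, T. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- Barve, R., Long, P. On the complexity of learning from drifting distributions. *Inf. Comput.*, 1997.
- Berger, T. *Rate Distortion Theory*. Prentice-Hall, 1971.
- Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- Brock, T., Nagler, T. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742, 2026.
- Diakonikolas, I., Kane, D. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.
- Kong, W., Somani, R., Song, Z., Kakade, S., Oh, S. Meta-learning for mixed linear regression. ICML, 2020.
- Mazzetto, A., Upfal, E. An adaptive algorithm for learning with unknown distribution drift. NeurIPS, 2023.
- Rabani, Y., Schulman, L., Swamy, C. Learning mixtures of arbitrary distributions over large discrete domains. ITCS, 2014.
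- Rafailov, R., et al. Direct preference optimization: your language model is secretly a reward model. NeurIPS, 2023.
- Son, S., Bankes, W., Ray Chowdhury, S., Paige, B., Bogunovic, I. Right now, wrong then: non-stationary direct preference optimization under preference drift. ICML, 2025. arXiv:2407.18676.
- Tropp, J. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Vandermeulen, R., Scott, C. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.

## Appendix Contents

Appendices A, B, C and D prove Theorems 1, 2, 3 and 5, respectively.

## A Packing Bound

Constants in this appendix depend only on $k$. Since $|V|\ge2$, we have $u\le2$. Put $\eta=c_0(wu^2)^{2k}$ and $b_j=b(D^j)$. Pass to a subset of $V$ so that
$$H:=\log|V|\in[C_*D,\,2C_*D].$$
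Here $C_*\ge3$ is chosen in A.3, and $C_0\ge C_*$. The constants denoted by $C$ do not depend on $C_*$ or $c_0$.

### A.1 Dimension Reduction

Let $U$ be spanned by the eigenvectors of $M_2(\mu)$ with eigenvalue above $wu^2/100$. The trace of $M_2(\mu)$ is at most one, so $\dim U\le100/(wu^2)$. For $v\in V\setminus U$, let $a$ be the unit vector along $v-P_Uv$. Then
$$w\,(\operatorname{dist}(v,U)-c_0u)_+^2\le\int\langle a,f\rangle^2\,\nu_v(df)\le wu^2/100+\eta .$$
For small $c_0$, this gives $\operatorname{dist}(v,U)\le u/4$. Distances in $P_UV$ thus lie in $[u/2,4u]$.

Let $G:U\to\mathbb R^J$ have independent centred Gaussian entries of variance $1/J$, where $J=\lceil CH\rceil$. Put $A=GP_U$. For each fixed $f$, we have $\mathbb E|Af|\le\|f\|$ and $\mathbb E|Af|^{2k}\le C\|f\|^{2k}$.

For $j\le k$, fix a cover by $D^j$ balls of radius $b_j$, and let $\varphi_j(f)$ be the centre nearest to $f$. With $0/0=0$, set
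$$Z(f)=\max_{j\le k}|A(\varphi_j(f)-f)|/b_j .$$
Let $\bar\nu_v$ be $\nu_v$ conditioned on $\mathbb B(v,c_0u)$. Each of the following events has probability at least $0.9$. The first follows from the Johnson–Lindenstrauss lemma, and the others from Markov's inequality.

1. Distances in $AV$ lie in $[u/4,8u]$.
2. $\|A\|^2\le1000/(wu^2)$.
3. $\int Z^{2k}d\mu\le C$.
4. The average over $v\in V$ of $\int|A(f-v)|\,\bar\nu_v(df)$ is at most $10c_0u$.

Fix $A$ for which all four hold. By two more applications of Markov's inequality, there is $V'\subseteq V$ with $|V'|\ge|V|/2$ such that
$$\nu_v\{f:\ |A(f-v)|\le40c_0u\}\ge w/2\qquad(v\in V').\tag{3}$$

### A.2 A Subgaussian Law on the Packing

This step adapts the optimality condition of rate–distortion theory (Berger, 1971). Put $\lambda=H/(64u^2)$, and let $o\in\mathbb R^J$ maximise
$$\Phi(o)=\sum_{v\in V'}\exp(-\lambda|Av-o|^2/2).$$
The gradient vanishes at $o$, so $o$ lies in the convex hull of $AV'$. Draw $v\in V'$ with probability proportional to its term in $\Phi(o)$, and put $\xi=(Av-o)/u$. Then $|\xi|\le8$ and $|o|\le\|A\|$. The inequality $\Phi(o+a/(\lambda u))\le\Phi(o)$ reads
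$$\mathbb E\,e^{\langle a,\xi\rangle}\le e^{32|a|^2/H}\qquad(a\in\mathbb R^J).\tag{4}$$

Evaluating $\Phi$ at a point of $AV'$ shows that $\Phi(o)\ge e^{H/2}/2$. Hence each $v$ has probability at most $2e^{-H/2}\le1/2$. At most one $v$ has $|\xi|<1/8$.

Let $\Gamma=\mathbb E[\xi^{\otimes k}(\xi^{\otimes k})^\top]$, and let $\xi'$ be an independent copy of $\xi$. The preceding facts and (4) give
$$\operatorname{tr}\Gamma\ge\vartheta:=\tfrac12\,8^{-2k},\qquad \operatorname{tr}\Gamma^2=\mathbb E\langle\xi,\xi'\rangle^{2k}\le CH^{-k}.\tag{5}$$

### A.3 Multiscale Approximation

Define $W_j\subseteq(\mathbb R^J)^{\otimes j}$ as the span of the following tensors. For some $1\le i\le j$, take a centre $\varphi$ of the $i$-th cover. Put $A\varphi-o$ in $i$ of the slots and arbitrary vectors in the others. Since $D\le H$,
$$\dim W_k\le\sum_{i=1}^k\binom ki D^iJ^{k-i}\le CDH^{k-1}.$$

For $f$ in the covered set, write $g=Af-o$ and $d_j(f)=\operatorname{dist}(g^{\otimes j},W_j)$. Put $W_0=\{0\}$ and $d_0=1$. The vector $\delta=A(\varphi_j(f)-f)$ satisfies $(g+\delta)^{\otimes j}\in W_j$ and $|\delta|\le Zb_j$.

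Expand this tensor power. Consider a term with $\delta$ in $i\ge1$ slots. Replacing $g^{\otimes(j-i)}$ by its nearest point in $W_{j-i}$ produces an element of $W_j$. Therefore
$$d_j\le\sum_{i=1}^j\binom ji d_{j-i}\,(Zb_j)^i .$$
The $b_j$ are nonincreasing, so induction gives $d_j\le CZ^jb_1\cdots b_j$. Consequently,
$$\int d_k^2\,d\mu\le C\prod_{j=1}^kb_j^2 .\tag{6}$$

Let $W$ be spanned by $W_k$ and the leading $D^k$ eigenvectors of $\Gamma$. Let $\Pi$ project onto $W^\perp$. By (5),
$$\|\Pi\Gamma\Pi\|\le\sqrt{\operatorname{tr}\Gamma^2/D^k}\le CD^{-k},$$
$$\operatorname{tr}((I-\Pi)\Gamma)\le\sqrt{\dim W\cdot\operatorname{tr}\Gamma^2}\le C\sqrt{D/H}.$$
Choose $C_*$ so that the last quantity is at most $\vartheta/2$. Then $\mathbb E|\Pi\xi^{\otimes k}|^2\ge\vartheta/2$.

### A.4 Polynomial Tests

Define
$$q_v(f)=\langle\Pi\xi^{\otimes k},(Af-o)^{\otimes k}\rangle .$$
Averaging over the random $v$ and using (6),
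$$\mathbb E\int q_v^2\,d\mu\le\|\Pi\Gamma\Pi\|\int d_k^2\,d\mu\le CD^{-k}\prod_jb_j^2 .\tag{7}$$

On the set in (3), we have $q_v(f)\ge u^k(|\Pi\xi^{\otimes k}|^2-Cc_0)$. For small $c_0$, Jensen's inequality gives
$$\mathbb E\int q_v^2\,d\nu_v\ge\tfrac w2u^{2k}(\vartheta/2-Cc_0)_+^2\ge\vartheta^2wu^{2k}/32 .\tag{8}$$

Finally, expand $q_v^2$ in powers of $f$ and apply the moment bound to each term:
$$\Big|\int q_v^2\,d(\nu_v-\mu)\Big|\le8^{2k}(\|A\|+|o|)^{2k}\eta\le Cc_0\,wu^{2k}.$$
For small $c_0$, this is at most half of the right side of (8). Comparing with (7) gives $wu^{2k}\le CD^{-k}\prod_jb_j^2$, which is the claim. ∎

## B Regret Bound

### B.1 From Prediction Error to Regret

The KL divergence between two Gibbs policies is a Bregman divergence of the log-partition function. Its Hessian is a variance under a policy whose density with respect to $\pi_{\rm ref}$ is at most $e^{2R/\tau}$. Also, $\mathbb E_x\operatorname{Var}_{\pi_{\rm ref}}(r-r')=\frac12\|h_r-h_{r'}\|^2$, and $\tanh$ is bi-Lipschitz on $[-R,R]$. Hence
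$$\mathrm{Reg}(\pi_r)\le C\|p_r-p_1\|^2 .\tag{9}$$

Let $P_r$ be the law of one labelled comparison under $r$. Bounding KL by $\chi^2$, and using $\mathrm{TV}^2\le1-(\text{Hellinger affinity})^2$ for each $z$, gives
$$\mathrm{KL}(P_r\|P_{r'})\le C\|p_r-p_{r'}\|^2,\qquad \int\sqrt{dP_r\,dP_{r'}}\le1-\|p_r-p_{r'}\|^2/8 .\tag{10}$$

### B.2 Accuracy of the Moments

We have $\|p_r-p_{r'}\|_\infty\le\|r-r'\|_\infty$. Hoeffding's inequality on a net therefore shows that $\mu\in\mathcal M$ with probability at least $1-1/n$. The complementary event contributes at most $C/n$ to the expected regret, so we condition on an archive with $\mu\in\mathcal M$.

For $\nu\in\mathcal M$, the function $f'\mapsto\int\langle f',f\rangle^j(\nu-\mu)(df)$ is bounded by $2\zeta$ on $\mathcal P$. Integrating it against $\nu-\mu$ gives $\|M_j(\nu)-M_j(\mu)\|^2\le4\zeta$. Thus $\Delta(\nu,\mu)\le2\sqrt\zeta$.

### B.3 One List Is Accurate

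Write $\varepsilon=\varepsilon_n(w)$. For a large constant $C_1$, let $i$ be the least index with
$$\epsilon_i\ge C_1(\beta+\varepsilon+n^{-1/2}).$$
If $\epsilon_i>2$, the theorem follows from (9). Otherwise, $i$ is in the range used by the algorithm.

Since $\zeta\ge N^{-1/2}$, condition (2) implies $w\ge1/N$. There is therefore a grid point $w'\in[w/2,w]$. By Assumption 2, $p_1\in S_i(w')$.

Put $D=\lfloor n\varepsilon^2\rfloor+1$. As $D/n>\varepsilon^2$, we have $\psi_w(D)\le\varepsilon^2$, and so $\psi_{w'}(D)\le2\varepsilon^2$. Let $u\ge\epsilon_i/2$. Then $u^2>C_0\psi_{w'}(D)$, and (2) gives $2\sqrt\zeta\le c_0(w'u^2)^{2k}$.

Set $x=4^i$. By Theorem 1, every subset of $S_i(w')$ with pairwise distances in $[u,4u]$ has log-cardinality at most $C_0D\le x/64$. The part of $S_i(w')$ in any ball of radius $2u$ is thus covered by at most $e^{x/64}$ balls of radius $u$.

Halving the radius $l+1$ times shows that a ball of radius $2^l\epsilon_i$ contains at most $e^{(l+1)x/64}$ points of $\mathcal C_i(w')$. Summing over dyadic shells bounds the left side of (1) by
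$$e^{x/64}+\sum_{l\ge1}e^{(l+1-4^l)x/64}\le e^{x/64}+32/x\le e^x .$$
So $w'$ passes the test in step 3, and the selected grid point is at most $w'$. The sets $S_i(\cdot)$ grow as their argument decreases. By maximality, $\mathcal C_i$ contains some $p_{r^\circ}$ with $\|p_{r^\circ}-p_1\|\le\epsilon_i$.

### B.4 Selection with Fresh Labels

We use the argument of Barron & Cover (1991), localised as in Birgé (1983). By (10),
$$\mathbb E\exp\big(-\tfrac12(\mathcal L(r)-\mathcal L(r_1))\big)\le e^{-n\|p_r-p_1\|^2/8}.$$
Every list $\mathcal C_j$ satisfies (1) with index $j$. Therefore
$$\mathbb E\sum_j\sum_{p_r\in\mathcal C_j}\exp\Big(\tfrac n{16}\|p_r-p_1\|^2-\tfrac12\big(\mathcal L(r)+4^{j+1}-\mathcal L(r_1)\big)\Big)\le\sum_je^{-4^j}\le1 .$$
Keep only the term selected by the algorithm, apply Jensen's inequality, and compare the minimiser with $(i,r^\circ)$. This gives
$$\tfrac n8\,\mathbb E\|p_{\hat r}-p_1\|^2\le n\,\mathrm{KL}(P_{r_1}\|P_{r^\circ})+4^{i+1}\le Cn\epsilon_i^2 .$$
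Together with (9), this proves Theorem 2. ∎

## C Lower Bound

### C.1 A Growth Inequality

Fix $s_1\ge\dots\ge s_k>0$, and let
$$\Omega=\{(\alpha,\gamma)\in\mathbb R^k\times\mathbb R:\ |\alpha_l|\le s_l\text{ for all }l,\ |\gamma|\le s_1\}.$$
Call a polynomial $Q(\alpha,\gamma)$ *balanced* if, for each $l$, we have $\partial_{\alpha_l}Q=\partial_\gamma Q$ on the hyperplane $\{\alpha_l=0\}$. Let $\bar Q$ be the mean of $Q(\alpha,0)$ over $\prod_l[-s_l,s_l]$. Constants in C.1 and C.2 depend only on $k$.

**Lemma 6.** *Let $Q$ be balanced, of degree at most $2k$, and nonnegative on $\Omega$. For $0<\epsilon\le s_1$,*
$$Q(0,\epsilon)\le\tfrac32Q(0,0)+C\bar Q\sum_{j=1}^k\prod_{l\le j}(\epsilon/s_l)^2 .$$

*Proof.* For $0\le u\le s_1$, let $F_j(u)$ be the maximum of $Q$ over the points of $\Omega$ with $|\gamma|\le u$ and $\alpha_l=0$ for $l>j$. Write $F=F_k$.

For polynomials of bounded degree on a centred box, three norms are equivalent: the maximum of $|Q|$, the mean of $|Q|$, and the largest maximum modulus of a monomial of $Q$. By rescaling, the constants do not depend on the box. In particular,
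$$F(0)\le C\bar Q,\qquad F(u)\le C(u/u')^{2k}F(u')\quad(0<u'\le u).\tag{11}$$

*Step 1: one coordinate.* Let $l\le j$ and $u\le s_l/3$. Freeze the other coordinates of $\alpha$ in the range that defines $F_j$. Since $Q$ is balanced,
$$Q=f(\gamma)+\alpha_lf'(\gamma)+\alpha_l^2g(\alpha_l,\gamma),\qquad |g|\le G:=CF_j(u)/s_l^2$$
for $|\gamma|\le u$ and $|\alpha_l|\le s_l$. Nonnegativity at $\alpha_l=\pm a$ gives
$$a|f'(\gamma)|\le f(\gamma)+a^2G\qquad(0<a\le s_l).\tag{12}$$
Take $a=3u$ and integrate in $\gamma$. We get $\max f\le f(0)+\frac13\max f+3u^2G$, so
$$\max_{|\gamma|\le u}f\le\tfrac32f(0)+C(u/s_l)^2F_j(u).\tag{13}$$

*Step 2: the effective degree drops.* We claim that
$$F(s_k)\le CF(0),\qquad F(u)\le C(u/u')^{2(k-j)}F(u')\quad(0<u'\le u\le s_j).\tag{14}$$
First let $u\le\delta s_j$ with $\delta\le1/3$. For each $l\le j$, apply Step 1 on the full box. Then (13), followed by (12) with $a=\delta s_l$, gives
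$$f\le\tfrac32F(0)+C\delta^2F(u),\qquad s_l|f'|\le C\big(F(0)/\delta+\delta F(u)\big).$$
The polynomial $f+\alpha_lf'$ is the part of $Q$ of degree at most one in $\alpha_l$. So every monomial of $Q$ that is not divisible by $\alpha_1^2\cdots\alpha_j^2$ is bounded by $C(F(0)/\delta+\delta F(u))$ on this box.

Fix $\delta$ small enough that these monomials contribute at most $CF(0)+F(u)/2$ in total. The remaining monomials have degree at most $2(k-j)$ in $\gamma$. They are therefore bounded by $C(u/u')^{2(k-j)}F(u')$, and by $CF(0)$ if $j=k$. This proves the bounds in (14) for radii up to $\delta s_j$. The full range follows because $F(u)\le CF(\delta u)$ by (11).

Put $s_{k+1}=0$. Applying (14) successively for $j=k,k-1,\dots,1$ gives
$$F(u)\le C\bar Q\prod_{l>j}(u/s_l)^2\qquad(s_{j+1}\le u\le s_j).\tag{15}$$

*Step 3: return to the axis.* For each $l$,
$$F_{l-1}(\epsilon)\le\tfrac32F_{l-1}(0)+C(\epsilon/s_l)^2F_l(\epsilon).$$
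This follows from (13) if $\epsilon\le s_l/3$, and from $F_{l-1}\le F_l$ otherwise. Choose $j$ with $s_{j+1}\le\epsilon\le s_j$, and iterate over $l=1,\dots,j$. Use $F_0(0)=Q(0,0)$, the bound $F_l(0)\le C\bar Q$, and (15) for $F_j(\epsilon)\le F(\epsilon)$. The lemma follows. ∎

### C.2 Concealing an Atom

Let $\lambda_0$ be the law on $\Omega$ under which $\gamma=0$, and $\alpha$ is zero with probability $3/4$ and uniform on its box otherwise.

**Lemma 7.** *There are an integer $L=L(k)$ and a constant $c_1\in(0,1)$ with the following property. If $0<\epsilon\le c_1(s_1\cdots s_k)^{1/k}$, then some probability measure $\lambda$ on $\Omega$, with at most $L$ support points, satisfies $\lambda\{(0,\epsilon)\}\ge1/4$ and*
$$\int Q\,d\lambda=\int Q\,d\lambda_0$$
*for every balanced $Q$ of degree at most $2k+1$.*

*Proof.* The $s_l$ are nonincreasing, so $\prod_{l\le j}(\epsilon/s_l)^2\le c_1^{2j}$ for every $j$. Let $\mathcal V$ be the space of balanced polynomials of degree at most $2k$. For small $c_1$, Lemma 6 shows that
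$$\ell(Q)=2\int Q\,d\lambda_0-Q(0,\epsilon)=\tfrac32Q(0,0)+\tfrac12\bar Q-Q(0,\epsilon)$$
is nonnegative whenever $Q\in\mathcal V$ is nonnegative on $\Omega$. Also, $1\in\mathcal V$ and $\ell(1)=1$.

By separation, $\ell$ lies in the compact convex hull of the evaluation functionals at points of $\Omega$. By Carathéodory's theorem, it is represented by a probability measure $\lambda'$ with at most $\dim\mathcal V+1$ support points. Thus $\frac12(\delta_{(0,\epsilon)}+\lambda')$ agrees with $\lambda_0$ on $\mathcal V$.

Let $\lambda$ be the average of this measure and its reflection through the origin. Odd polynomials integrate to zero under both $\lambda$ and $\lambda_0$. The even part of a balanced polynomial of degree at most $2k+1$ belongs to $\mathcal V$. ∎

### C.3 Reduction to a Hypercube

On $\mathcal T_d$, identify $p_r$ with the function $p(x)=\tanh((r(x,1)-r(x,2))/2)$ on prompts. Its norm in $\mathcal H$ equals $|p|/\sqrt2$, where $|\cdot|$ is the $L^2$ norm for the uniform law on prompts. Every $p$ with $\|p\|_\infty\le\tanh R$ is realised by a reward.

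Let $\chi_1,\dots,\chi_D$ be orthonormal functions on prompts. For $\omega\in\{\pm1\}^D$, put
$$v_\omega=D^{-1/2}\sum_i\omega_i\chi_i .$$
Suppose that history $\omega$ has present preference $\epsilon v_\omega$. Suppose also that the data laws of neighbouring sign vectors have KL divergence at most $1/2$. We claim that $\mathfrak R\ge c\epsilon^2$.

Indeed, $p_1(x)$ is a Lipschitz function of $\pi_{r_1}(1|x)$ on the relevant interval. Applying that function to a clipped policy $\pi$ gives an estimate $\hat p$. By Pinsker's inequality, $|\hat p-p_1|^2\le C\,\mathrm{Reg}(\pi)$. Each coefficient of $\hat p$ with the wrong sign contributes at least $\epsilon^2/D$ to this error. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives at least $D/4$ wrong signs in expectation for some $\omega$, proving the claim.

By (10), the fresh sample contributes at most $Cn\epsilon^2/D$ to the KL divergence between neighbours.

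### C.4 Proof of Part (a)

*Parameters.* Assume $n\varepsilon_n^2\ge L$. Put $D_0=\lceil n\varepsilon_n^2\rceil$ and $D=\lfloor D_0/L\rfloor$. Then $D_0/(2L)\le D\le n\le d$.

A maximiser in the definition of $\varepsilon_n^2$ is at least $D_0$, and $\psi_1$ is nonincreasing. So $\psi_1(D_0)\ge\varepsilon_n^2$. For a small constant $\kappa$, set
$$s_l=\kappa\,b(LD^l)/\sqrt D,\qquad \epsilon=c_1\kappa\,\varepsilon_n .$$
Since $LD^l\le D_0^l$, we have $(s_1\cdots s_k)^{2/k}\ge\kappa^2\psi_1(D_0)\ge\kappa^2\varepsilon_n^2$. Lemma 7 therefore applies.

*Construction.* Take $\chi_1,\dots,\chi_D$ to be distinct Walsh functions, which have values $\pm1$. Let $I_1,\dots,I_k$ be independent uniform indices in $\{1,\dots,D\}$, and define
$$X_\omega=\gamma v_\omega+\sqrt D\sum_{l=1}^k\alpha_l\,\omega_{I_l}\chi_{I_l}.$$
Let $\mu_\omega$ be the law of $X_\omega$ when $(\alpha,\gamma)\sim\lambda$, independently of the indices. We have $\|X_\omega\|_\infty\le(k+1)\kappa$, so all these preferences are realisable for small $\kappa$.

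History $\omega$ visits each support point of $\mu_\omega$ for a time equal to its mass, and it ends at $\epsilon v_\omega$. That point has mass at least $1/4$, so Assumption 2 holds.

*The archives have the same law.* For a polynomial $P$ of degree at most $2k+1$, put $Q(\alpha,\gamma)=\mathbb E_IP(X_\omega)$. Let $\partial_i$ denote differentiation in the direction $\omega_i\chi_i$. When $\alpha_l=0$, the point $X_\omega$ does not depend on $I_l$. Hence, on that hyperplane,
$$\partial_{\alpha_l}Q=\sqrt D\,\mathbb E\,\partial_{I_l}P(X_\omega)=D^{-1/2}\sum_i\mathbb E\,\partial_iP(X_\omega)=\partial_\gamma Q .$$
So $Q$ is balanced, and $\int P\,d\mu_\omega=\int Q\,d\lambda_0$.

Under $\lambda_0$, we have $\gamma=0$, and the law of $\alpha$ is invariant under coordinate sign changes. The last integral therefore does not depend on $\omega$. Given its comparisons, a session has label probabilities
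$$\int\prod_{i\le m}\tfrac12\big(1+y_if(z_i)\big)\,\mu_\omega(df).$$
The integrand has degree $m\le2k+1$ in $f$. The law of the archive is thus the same for every $\omega$.

*The drift profile.* There are three cases.

- For $K<L$, the ball centred at zero with radius $(k+1)\kappa\,b(LD)\le b(K)$ covers the support.
- For $LD^{l-1}\le K<LD^l$ with $1\le l\le k$, truncate the sum in $X_\omega$ after $l-1$ terms. This gives at most $LD^{l-1}$ centres, with covering radius at most $k\kappa\,b(LD^l)\le b(K)$.
- For $K\ge LD^k$, the support has at most $K$ points.

Thus Assumption 1 holds.

*The variation budget.* Let $b(K)=B/K$. Each support point of $\lambda$ generates a tree rooted at zero. The tree has one edge to $\gamma v_\omega$, followed by $D^l$ edges of length at most $\sqrt Ds_l$ at level $l$. All the trees together have length at most
$$L\Big(s_1+\sum_lD^l\sqrt D\,s_l\Big)\le(k+1)\kappa B .$$
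A closed depth-first walk based at $\epsilon v_\omega$ has at most twice this length. Order the history along this walk, with the stay at $\epsilon v_\omega$ last. For small $\kappa$, its variation is at most $B$.

*Conclusion.* Only the fresh sample distinguishes neighbours. Its KL divergence is at most $Cn\epsilon^2/D\le C\kappa^2\le1/2$. By C.3, $\mathfrak R\ge c\,\varepsilon_n^2$. ∎

### C.5 Proof of Part (b)

Take $D=d$ and $\chi_i=\sqrt d\,\mathbf 1_{\{i\}}$, so that $v_\omega=\omega$. We use two families of histories. Both take values in $\{0,\pm\epsilon\omega\}$ and have variation at most $3\epsilon$. The condition $\epsilon\le c\,b(2)$ ensures realisability, Assumption 1, and the variation budget.

In the first family, $p_t=0$ for $t<1$ and $p_1=\epsilon\omega$. Assumption 2 holds if $\epsilon\le\beta$, and the archive does not depend on $\omega$. By C.3,
$$\mathfrak R\ge c\min\{b(2)^2,\ d/n,\ \beta^2\}.$$

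In the second family, the history stays at $0$, $-\epsilon\omega$ and $\epsilon\omega$ for times $1-2w$, $w$ and $w$, in that order. Relative to fair labels, a session has likelihood
$$1-2w+w\prod_{i\le m}(1+\epsilon y_i\omega(z_i))+w\prod_{i\le m}(1-\epsilon y_i\omega(z_i)).$$
Here $\omega(z)\in\{0,\pm1\}$ is the corresponding function on comparisons. The likelihood is at least $1/2$. Its linear terms cancel, so it differs from one by at most $Cw\epsilon^2$. It equals one when $m=1$.

Flipping a sign affects a session only if the corresponding prompt appears, which has probability at most $m/d$. Bounding KL by $\chi^2$, neighbouring data laws have divergence at most
$$C\,(Nw^2\epsilon^4+n\epsilon^2)/d,$$
and the first term is absent for $m=1$. By C.3,
$$\mathfrak R\ge c\min\{b(2)^2,\ d/n,\ w^{-1}\sqrt{d/N}\},$$
without the last entry when $m=1$. Combining the two families proves part (b). ∎

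## D Analysis of Spectral DPO

Let $\theta_1$ be the present parameter, and put $g_t=\mathbb E[p_t(z)\phi(z)]$. By Bessel's inequality, $f\mapsto\mathbb E[f\phi]$ is a contraction. So the path $g_t$ inherits Assumptions 1 and 2.

**The subspace.** The mean of $\hat M$ is $M=\int_0^1g_tg_t^\top dt$. The path lies within $b(K)$ of a subspace of dimension $K$. Its ordered eigenvalues therefore satisfy $\sum_{i>K}\lambda_i(M)\le b(K)^2$, and hence $\lambda_{2K+1}(M)\le b(K)^2/K$.

Each symmetrised summand of $\hat M$ has norm at most $\Lambda$ and second moment at most $\Lambda I$. Put $E=\|\hat M-M\|$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives
$$\mathbb E\,E\le C\sqrt{\Lambda\log(2d)/N}$$
when $\Lambda\log(2d)\le N$. In the other case, the theorem follows from (9).

For a unit vector $a$ with $Pa=0$, Assumption 2 and Weyl's inequality give
$$w\,(|\langle a,g_1\rangle|-\beta)_+^2\le a^\top Ma\le b(K)^2/K+2E .$$
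This bounds $|g_1-Pg_1|$. Conditionally on the archive, $\hat g$ has mean $Pg_1$ and total variance at most $2K/n$. Therefore
$$\mathbb E|\hat g-g_1|^2\le\frac{2K}n+2\beta^2+\frac2w\Big(\frac{b(K)^2}K+2\,\mathbb E\,E\Big).$$

**The policy.** The function $\Psi(\theta)=\mathbb E[2\log\cosh(h_\theta/2)]$ has Hessian at least $\frac12\cosh^{-2}(R)\,I$ on $\Theta$, and $\nabla\Psi(\theta_1)=g_1$. First-order optimality of $\hat\theta$ gives
$$c\,|\hat\theta-\theta_1|^2\le\langle\nabla\Psi(\hat\theta)-g_1,\ \hat\theta-\theta_1\rangle\le\langle\hat g-g_1,\ \hat\theta-\theta_1\rangle .$$
Thus $\|p_{\hat\theta}-p_1\|\le\frac12|\hat\theta-\theta_1|\le C|\hat g-g_1|$. Applying (9) proves Theorem 5. ∎
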